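# A Projection Method for Convex Constrained Monotone Equations That Adapts to the Shape of the Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a derivative-free projection method for a solvable monotone equation $F(x)=0$ over a closed convex set $\Omega$. It uses no problem constants and converges whenever $F$ is continuous and monotone on $\mathbb R^n$. When $F$ is also $L$-Lipschitz on $\mathbb R^n$, it finds a feasible point with $\|F(x)\|\le\varepsilon$ in

$$O\left(\frac L\varepsilon\Big(R+\int_0^R\frac{t\,dt}{\varphi(t)+\varepsilon/L}\Big)\right)$$

evaluations, plus a squared logarithm spent on estimating $L$. Here $R$ is the initial distance to a solution, and $\varphi$ measures how far the supporting hyperplanes of $\Omega$ pass from that solution. The bound is always $O(\varepsilon^{-2})$. It is $O(\varepsilon^{-1})$ for an interior solution and $O(\varepsilon^{-1}\log\varepsilon^{-1})$ for a ball. For every profile $\varphi(t)=\rho+t^2K(t)$ with $\rho\ge0$ and $K\ge0$ nondecreasing, we prove a matching lower bound for deterministic methods in sufficiently high dimension. In this sense the logarithm for the ball is necessary.

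## Keywords

Projection Method, Monotone Equations, Evaluation Complexity, Uniform Convexity, Lower Bounds

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega,\tag{1}$$

where $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0\qquad\text{for all }x,y\in\mathbb R^n.$$

Hu and Wang [1] combined a modified Polak-Ribière-Polyak direction with the hyperplane projection of Solodov and Svaiter [2]. Their main theorem states that $\liminf_k\|F(x_k)\|=0$ when (1) is solvable and $F$ is Lipschitz. Related methods are now known to converge without Lipschitz continuity [3] [4], and in [3] under pseudomonotonicity. For Lipschitz $F$, the usual estimates for such schemes give $O(\varepsilon^{-2})$ evaluations for residual $\varepsilon$; compare [5].

Without constraints, anchored extragradient methods attain the optimal order $\varepsilon^{-1}$ [6] [7]. Their constrained versions [8] control the residual of a variational inequality, which is not enough for (1). For example, if $\Omega=\mathbb R\times\{0\}$ and $F(x)=(x_2,-x_1)$, every feasible point solves the variational inequality, but only the origin solves (1).

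We show how the shape of $\Omega$ determines the cost between these two orders. For $x^*\in\Omega$, define the *depth profile*

$$\varphi_{x^*}(t)=\inf\{\langle\nu,p-x^*\rangle:\ p\in\partial\Omega,\ \|p-x^*\|\ge t,\ \nu\text{ a unit outer normal at }p\},$$

with $\inf\emptyset=+\infty$. It is nonnegative and nondecreasing. For any such function $\varphi$, put

$$\mathcal B_\varphi(L,R,\varepsilon)=\frac L\varepsilon\left(R+\int_0^R\frac{t\,dt}{\varphi(t)+\varepsilon/L}\right).\tag{2}$$

For solvable problems, our method has three properties.

1. It stores a fixed number of vectors, and either stops at a solution or generates a sequence converging to one.
2. If $F$ is $L$-Lipschitz on $\mathbb R^n$, its cost is $O(\mathcal B_{\varphi_{x^*}})$ for every solution $x^*$, with $R=\|x_0-x^*\|$, plus a term for estimating $L$. It is not given $L$, $R$, $\varepsilon$ or the profile.
3. For profiles $\rho+t^2K(t)$ with $\rho\ge0$ and $K\ge0$ nondecreasing, no deterministic method has a better dimension-independent bound, up to absolute constants. This holds even if $\Omega$ is known completely.

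With $Q=LR/\varepsilon\ge2$, formula (2) gives the following orders. Each is optimal in the sense of property 3.

| Geometry | Lower bound on the profile | Order of (2) |
|---|---|---|
| Arbitrary $\Omega$ | $0$ | $Q^2$ |
| $\Omega$ contains a ball of radius $\rho\le R$ about $x^*$ | $\rho$ | $Q\min\{R/\rho,Q\}$ |
| $\Omega$ is a ball of radius $r\ge R$ | $t^2/(2r)$ | $(Qr/R)\log(1+QR/r)$ |
| Power-type curvature, fixed $p>2$ | $R(t/R)^p$ | $Q^{2-2/p}$ |

Several ingredients are borrowed. The outer step is the hybrid projection-proximal step of [9], and the inner iteration is that of Lee and Kim [7]. Anchored inner iterations were used to avoid logarithmic losses in [10]. Curvature of the feasible set is known to accelerate conditional gradient methods [11] [12], typically when the gradient does not vanish at the solution. Our lower bounds use the resisting oracle technique [13] and a shift operator of the kind used in [14].

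Convergence under continuity alone is not new. Individual upper bounds in the table can also be assembled from standard tools, for instance by regularizing about the centre of a ball. The contributions are the general bound (2), a single method attaining it, and the matching lower bounds. We know of no earlier published version of these.

Section 2 describes the method and Section 3 analyses it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. The Proposed Method and Its Algorithm

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. Both $P_\Omega$ and $I-P_\Omega$ are monotone and nonexpansive. If $p=P_\Omega z$ and $D=\|z-p\|>0$, then $(z-p)/D$ is a unit outer normal at $p$. Hence, for $x^*\in\Omega$,

$$\langle z-p,z-x^*\rangle\ge D\big(D+\varphi_{x^*}(\|p-x^*\|)\big).\tag{3}$$

When $D=0$, the right side is read as zero.

We recall the anchored iteration of [7]. Given a mapping $G$, a point $x$ and a step $\eta>0$, set $y_0=x$ and

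$$\hat y_i=x+\frac{i}{i+1}\big(y_i-x-\eta G(y_i)\big),\qquad y_{i+1}=x+\frac{i}{i+1}(y_i-x)-\eta G(\hat y_i).\tag{4}$$

For $v\ne0$, write the hyperplane projection step of [2] as

$$\mathcal P(x,z,v)=P_\Omega\left[x-\frac{\langle v,x-z\rangle}{\|v\|^2}\,v\right].$$

**Algorithm 1:**

**Step 0** Choose $x_0\in\Omega$ and $M_0>0$. Set $s_{-1}=0$ and $k=0$.

**Step 1** Let $\varepsilon_k$ be the least value of $\|F\|$ at the feasible points $x_0,\dots,x_k,p_0,\dots,p_{k-1}$, and keep a point attaining it. If $\varepsilon_k=0$, stop. Otherwise set

$$\lambda_k=\max\left\{\frac1{M_k},\frac{12s_{k-1}}{\varepsilon_k}\right\},\qquad H_k=F+M_k(I-P_\Omega),\qquad G_k(z)=H_k(z)+\frac{z-x_k}{\lambda_k}.$$

**Step 2** Perform $\lceil12\lambda_kM_k\rceil$ steps of (4) with $G=G_k$, $x=x_k$ and $\eta=1/(3M_k)$. Call the result $z_k$, and set $p_k=P_\Omega z_k$.

**Step 3** Call the iteration *accepted* if

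$$\lambda_k\|G_k(z_k)\|\le\tfrac12\|z_k-x_k\|,\qquad\|F(z_k)-F(p_k)\|\le M_k\|z_k-p_k\|.\tag{5}$$

In that case set

$$x_{k+1}=\mathcal P(x_k,z_k,H_k(z_k)),\qquad s_k=\|z_k-x_k\|,\qquad M_{k+1}=M_k.$$

**Step 4** If (5) fails, call the iteration *rejected*. Let $\alpha_k$ be the largest number $2^{-i}/M_0$, $i\ge0$, for which $z_k'=x_k-\alpha_kF(x_k)$ satisfies

$$\langle F(z_k'),F(x_k)\rangle\ge\tfrac12\|F(x_k)\|^2.\tag{6}$$

Set $x_{k+1}=\mathcal P(x_k,z_k',F(z_k'))$, $s_k=0$ and $M_{k+1}=2M_k$.

**Step 5** Increase $k$ by one and return to Step 1.

**Remark 1:** The search in Step 4 terminates because $F$ is continuous and $F(x_k)\ne0$. This classical step is only a safeguard. The gain in speed comes from the penalty in $H_k$: by (3), an infeasible trial point contributes a decrease proportional to the depth profile.

## 3. Convergence Analysis

Continuity and monotonicity of $F$ on $\mathbb R^n$ are assumed throughout. The letters $C$ and $c$ denote positive absolute constants.

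**Assumption 1:** The solution set $S$ of (1) is nonempty.

**Assumption 2:** $F$ is $L$-Lipschitz on $\mathbb R^n$, where $L$ is enlarged if necessary so that $L\ge M_0$.

Assumption 2 is needed only for the evaluation bound. The Lipschitz condition in [1] is stated on $\Omega$, but the proof there also applies it at trial points that may be infeasible.

The first lemma is the estimate behind [7], in the relative form that we need.

**Lemma 1:** If $G$ is monotone and $(1/\eta)$-Lipschitz, then (4) satisfies

$$\|G(y_m)\|\le\frac{2\|y_m-x\|}{\eta m},\qquad m\ge1.$$

Consequently, under Assumption 2, every iteration with $M_k\ge L$ is accepted.

**Proof:** Write $u_i=y_i-x$, $g_i=G(y_i)$ and $\hat g=G(\hat y_i)$. By (4),

$$i(u_{i+1}-u_i)=-u_{i+1}-(i+1)\eta\hat g,\qquad(i+1)(u_{i+1}-u_i)=-u_i-(i+1)\eta\hat g.$$

Substituting into $i(i+1)\langle g_{i+1}-g_i,u_{i+1}-u_i\rangle\ge0$ gives

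$$(i+1)\langle g_{i+1},u_{i+1}\rangle-i\langle g_i,u_i\rangle\le-\eta(i+1)\langle\hat g,(i+1)g_{i+1}-ig_i\rangle.$$

The Lipschitz bound at $y_{i+1}$ and $\hat y_i$ reads $\|g_{i+1}-\hat g\|\le\|\hat g-\frac i{i+1}g_i\|$. Squaring it gives

$$(i+1)^2\|g_{i+1}\|^2-i^2\|g_i\|^2\le2(i+1)\langle\hat g,(i+1)g_{i+1}-ig_i\rangle.$$

Thus $V_i=\frac\eta2i^2\|g_i\|^2+i\langle g_i,u_i\rangle$ is nonincreasing. The first claim follows from $V_m\le V_0=0$ and the Cauchy-Schwarz inequality.

If $M_k\ge L$, then $G_k$ is monotone and $3M_k$-Lipschitz. Step 2 has $\eta m\ge4\lambda_k$, so both tests in (5) hold. ∎

From now on fix $x^*\in S$, and write

$$\varphi=\varphi_{x^*},\qquad t_k=\|x_k-x^*\|,\qquad R=t_0=t_{-1},\qquad D_k=\|z_k-p_k\|.$$

**Lemma 2:** Under Assumption 1, all updates are well defined. An accepted iteration satisfies $\lambda_k\|H_k(z_k)\|\le\frac32s_k$ and

$$t_k^2-t_{k+1}^2\ge\tfrac34s_k^2+\lambda_kM_kD_k\big(D_k+\varphi(\|p_k-x^*\|)\big).\tag{7}$$

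A rejected iteration satisfies

$$t_k^2-t_{k+1}^2\ge\frac{\alpha_k^2\|F(x_k)\|^4}{4\|F(z_k')\|^2}.\tag{8}$$

**Proof:** For $v\ne0$ and $\beta=\langle v,x-z\rangle/\|v\|^2$, nonexpansiveness gives

$$\|\mathcal P(x,z,v)-x^*\|^2\le\|x-x^*\|^2-\beta^2\|v\|^2-2\beta\langle v,z-x^*\rangle.\tag{9}$$

In a rejected iteration, (6) shows that $F(z_k')\ne0$ and $\beta>0$. Then (6), (9) and monotonicity give (8).

In an accepted iteration $s_k>0$, since otherwise (5) would give $F(x_k)=0$. Put $v=H_k(z_k)$ and $e=x_k-z_k$. The first test in (5) says $\|\lambda_kv-e\|\le s_k/2$. Hence $s_k/2\le\lambda_k\|v\|\le3s_k/2$, and

$$2\lambda_k\langle v,e\rangle\ge\lambda_k^2\|v\|^2+\tfrac34s_k^2\ge\sqrt3\,\lambda_k\|v\|s_k.$$

It follows that $\beta\ge\lambda_k/2$ and $\beta\|v\|\ge\sqrt3s_k/2$. Monotonicity of $F$ and (3) give

$$\langle v,z_k-x^*\rangle\ge M_kD_k\big(D_k+\varphi(\|p_k-x^*\|)\big).$$

Substitution into (9) proves (7). ∎

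Set $W_k=\lambda_kM_k\ge1$. Apart from the search in Step 4, iteration $k$ uses at most $2\lceil12W_k\rceil+2\le28W_k$ evaluations of $F$. The next lemma is the main estimate.

**Lemma 3:** Let Assumption 1 hold, and let $\bar k\ge1$. Suppose that $\varepsilon_k>\varepsilon>0$ and $M_k\le\bar M$ for $0\le k<\bar k$. Then

$$\sum_{k<\bar k}W_k\le C\left(1+\log\frac{\varepsilon_0}{\varepsilon}+\log\frac{\bar M}{M_0}+\mathcal B_\varphi(\bar M,R,\varepsilon)\right).$$

**Proof:** Put $\ell=\varepsilon/\bar M$. By Lemma 2, $t_k$ is nonincreasing and $s_{k-1}\le2t_{k-1}/\sqrt3$. Therefore

$$W_k\le\max\{1,\ 14M_kt_{k-1}/\varepsilon_k\}.\tag{10}$$

We divide the iterations $k<\bar k$ into four types.

*Type 1: rejected iterations.* Each doubles $M_k$. There are at most $1+\log_2(\bar M/M_0)$ of them, and their values $M_k$ sum to at most $2\bar M$. By (10), their contribution is at most

$$1+\log_2(\bar M/M_0)+28R/\ell.$$

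*Type 2: accepted iterations with $\|F(p_k)\|\le\varepsilon_k/2$.* Each has $\varepsilon_{k+1}\le\varepsilon_k/2$. There are at most $1+\log_2(\varepsilon_0/\varepsilon)$ of them, and their values $1/\varepsilon_k$ sum to at most $2/\varepsilon$. Their contribution is at most

$$1+\log_2(\varepsilon_0/\varepsilon)+28R/\ell.$$

*Type 3: accepted iterations with $\|F(p_k)\|>\varepsilon_k/2$ and $\|H_k(z_k)\|<\varepsilon_k/4$.* The second test in (5) gives

$$\|F(p_k)\|\le\|H_k(z_k)\|+2M_kD_k.$$

Thus $M_kD_k>\varepsilon/8$, and so $D_k>\ell/8$. By (7),

$$t_k^2-t_{k+1}^2\ge\frac{W_k\ell}{64}\big(\ell+\varphi(\|p_k-x^*\|)\big).\tag{11}$$

Suppose first that $\|p_k-x^*\|\ge t_k/2$. Since $\varphi$ is nondecreasing, (11) gives

$$W_k\le\frac{128}\ell\int_{t_{k+1}}^{t_k}\frac{t\,dt}{\ell+\varphi(t/2)}.$$

The intervals do not overlap, so these iterations contribute at most

$$\frac{512}\ell\int_0^R\frac{t\,dt}{\ell+\varphi(t)}.$$

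Suppose instead that $\|p_k-x^*\|<t_k/2$. Since $x_k\in\Omega$, we have $s_k\ge\|p_k-x_k\|\ge t_k/2$. Then (7) gives

$$t_{k+1}\le\sqrt{13/16}\;t_k\le\tfrac{10}{11}t_{k-1}.$$

Also, (11) implies $t_k\ge\ell/8$. Using (10), we obtain

$$W_k\le14t_{k-1}/\ell\le154(t_{k-1}-t_{k+1})/\ell.$$

These iterations therefore contribute at most $308R/\ell$.

*Type 4: all remaining iterations.* These are accepted and have $\|H_k(z_k)\|\ge\varepsilon_k/4$. Lemma 2 gives $s_k\ge\lambda_k\varepsilon_k/6$. Hence $W_{k+1}\ge2W_k$ whenever $k+1<\bar k$.

The sum over a maximal run of Type 4 iterations is therefore at most the value $W$ of the following iteration, which has one of the other types. A run ending at $\bar k-1$ contributes at most $2W_{\bar k-1}\le2+28R/\ell$. Adding the contributions proves the lemma. ∎

**Theorem 1:** Let $F$ be continuous and monotone on $\mathbb R^n$, and let Assumption 1 hold.

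(a) Algorithm 1 either stops at a solution or generates a sequence $\{x_k\}$ converging to a solution.

(b) Let Assumption 2 also hold. For every $x^*\in S$ and $\varepsilon>0$, the algorithm finds a point $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ using at most

$$C\left(\mathcal B_{\varphi_{x^*}}\big(L,\|x_0-x^*\|,\varepsilon\big)+\log^2\frac{2L}{M_0}\right)$$

evaluations of $F$ and projections onto $\Omega$.

**Proof:** (a) Suppose that the algorithm does not stop. By Lemma 2, the distance from $x_k$ to each solution is nonincreasing. The sequence is therefore bounded, and it suffices to find one cluster point in $S$.

Suppose first that infinitely many iterations are rejected. Choose a subsequence of them along which $x_k\to\bar x\in\Omega$. If $F(\bar x)\ne0$, some step $2^{-i}/M_0$ satisfies (6) throughout a neighbourhood of $\bar x$. Along the subsequence, $\alpha_k$ is then bounded away from zero, while $F(z_k')$ is bounded. This contradicts (8), because $t_k^2-t_{k+1}^2\to0$. Hence $\bar x\in S$.

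Otherwise $M_k$ is bounded. Since $W_k\ge1$, Lemma 3 shows that $\varepsilon_k\to0$. All sufficiently late iterations are accepted, and (7) gives $\|p_k-x_k\|\le s_k\to0$. By continuity, $\{x_k\}$ has a cluster point in $S$.

(b) By Lemma 1, $M_k\le2L$, and at most $1+\log_2(L/M_0)$ iterations are rejected. Every step $\alpha\le1/(2L)$ satisfies (6). All searches in Step 4 together therefore cost $O(\log^2(2L/M_0))$ evaluations.

If $\varepsilon_0\le\varepsilon$, one evaluation suffices. Otherwise apply Lemma 3 with $\bar M=2L$, and use

$$\log(\varepsilon_0/\varepsilon)\le LR/\varepsilon,\qquad\mathcal B_\varphi(2L,R,\varepsilon)\le4\mathcal B_\varphi(L,R,\varepsilon).$$

The same count bounds the projections, since iteration $k$ uses $O(W_k)$ of them. ∎

**Remark 2:** If $\Omega$ contains the ball of radius $\rho$ about $x^*$, then $\varphi_{x^*}\ge\rho$. If $\Omega=\{\|x\|\le r\}$, then for $\|p\|=r$,

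$$\langle p/r,p-x^*\rangle=\frac{\|p-x^*\|^2+r^2-\|x^*\|^2}{2r}.$$

Hence $\varphi_{x^*}(t)\ge t^2/(2r)$. The table in Section 1 follows by integrating (2). By dominated convergence, the bound is $o(\varepsilon^{-2})$ whenever $\varphi_{x^*}(t)>0$ for all $t>0$.

**Remark 3:** The algorithm of [1] does not satisfy Theorem 1(b). Take $\Omega=\mathbb R^2$ and $F(x)=\omega(x_2,-x_1)$. Its trial points obey $\|x_k-z_k\|\le A_0\|F(x_k)\|$, where $A_0$ depends only on its parameters. The separating line passes through $0$ and $z_k$, so

$$\|x_{k+1}\|^2\ge(1-A_0^2\omega^2)\|x_k\|^2.$$

With $\|x_0\|=R$ and $\omega=4\varepsilon/R$, it needs at least order $(R/\varepsilon)^2$ iterations as $\varepsilon\to0$. For fixed $M_0$, Theorem 1 gives $O(R/\varepsilon)$ on these problems.

## 4. Lower Bounds

A deterministic method is now given $\Omega$, $x_0$ and all problem parameters. It may evaluate $F$ anywhere and must return a point of $\Omega$. Only evaluations of $F$ are counted. Replacing $(F,\varepsilon)$ by $(F/L,\varepsilon/L)$, we take $L=1$ in the proofs.

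### 4.1. A Family of Hard Equations

The mappings below have two parts. One is a chain that reveals only one direction per evaluation. The other keeps the residual large on the feasible set until the end of the chain is reached. The second part is not monotone by itself, and we damp the chain to compensate.

Fix parameters satisfying

$$0<16\varepsilon\le h\le a,\qquad\frac1{6a}\ge\kappa_1\ge\kappa_2\ge\dots\ge0.\tag{12}$$

For $j\ge1$, put

$$a_j=2^{-j}a,\qquad\theta_j=\frac{a_j^2}{48\varepsilon(h+\kappa_ja_j^2)},\qquad n_j=\lfloor\theta_j\rfloor,\qquad N=\sum_jn_j.$$

By (12), $48\varepsilon\kappa_j\le1/2$. Thus $\theta_j<1$ implies $\theta_j\le a_j^2/(48\varepsilon h)<2$. The middle quantities decrease with ratio $1/4$, so the terms with $\theta_j<1$ sum to less than $3$. Consequently

$$N\ge\frac12\sum_j\theta_j-\frac32.\tag{13}$$

Suppose that $N\ge1$, and let $J$ be the last index with $n_J\ge1$. Write

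$$x=(\tau,w)\in\mathbb R\times E_1\times\dots\times E_J,\qquad\dim E_j\ge2N.$$

Let $\psi(w)=\sum_j\psi_j(w_j)$, where

$$\psi_j(w_j)=\kappa_j\int_0^{\|w_j\|}\min\{s,9a_j\}\,ds.$$

Each $\psi_j$ is convex and has a $\kappa_j$-Lipschitz gradient. It is at most $\kappa_j\|w_j\|^2/2$, with equality for $\|w_j\|\le9a_j$. Moreover, $\|\nabla\psi\|^2\le81\sum_j\kappa_j^2a_j^2\le1$.

**Lemma 4:** There are numbers $0\le r_j\le a_j$, depending only on the parameters in (12), with the following property. Put

$$u(x)=\tau+\psi(w)-\frac12\sum_j\kappa_jr_j^2.$$

For every deterministic method using fewer than $N$ evaluations, there is a monotone $1$-Lipschitz mapping $F$ such that:

1. $F$ has a zero $x^*=(0,w^*)$ with $\|w_j^*\|=r_j$ for all $j$;
2. the output $\hat x$ satisfies $u(\hat x)>h$ or $\|F(\hat x)\|\ge2\varepsilon$.

**Proof:** *Construction.* Divide $1,\dots,N$ into consecutive groups of sizes $n_1,\dots,n_J$, and let $j(i)$ be the group containing $i$. Set

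$$\mu_j=16\varepsilon\kappa_j,\qquad b_N=\sqrt{32\varepsilon h},\qquad b_{i-1}=(1+\mu_{j(i)})b_i,\qquad r_j^2=\sum_{j(i)=j}b_i^2.$$

Let $\zeta_j=\kappa_ja_j^2/h$. Since $\zeta_{j+1}\le\zeta_j/4$,

$$2\mu_jn_j\le\frac23\,\frac{\zeta_j}{1+\zeta_j}\le1-\frac{1+\zeta_{j+1}}{1+\zeta_j}\le\log\frac{1+\zeta_j}{1+\zeta_{j+1}}.$$

For $i$ in group $j$, telescoping gives

$$b_i^2\le b_N^2\exp\Big(\sum_{l\ge j}2\mu_ln_l\Big)\le32\varepsilon(h+\kappa_ja_j^2).$$

Together with $n_j\le\theta_j$, this proves $r_j\le a_j$.

Let $v_i\in E_{j(i)}$ be orthonormal vectors, to be chosen below. Write $\omega_i=\langle v_i,w\rangle$ for $i\ge1$, and let $\omega_0=b_0$. Define

$$A(w)=\sum_j\mu_jw_j+\sum_{i=1}^N(\omega_i-\omega_{i-1})v_i,\tag{14}$$

$$g(x)=2h\Big(1-\frac{\omega_N}{b_N}\Big)-u(x),\qquad f(x)=2\varepsilon\min\Big\{1,\frac{\max\{g(x),0\}}h\Big\},$$

$$F(x)=\big(0,\tfrac18A(w)\big)-f(x)\nabla u(x).$$

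At $w^*=\sum_ib_iv_i$ and $x^*=(0,w^*)$, we have $A(w^*)=0$ and $u(x^*)=g(x^*)=0$. Thus $F(x^*)=0$.

*Monotonicity.* For two points $x,x'$, let $\Delta$ denote the value at $x$ minus the value at $x'$. Put $q=\frac12\sum_j\kappa_j\|\Delta w_j\|^2$. Since $\Delta\omega_0=0$, we have $\sum_i\Delta\omega_i(\Delta\omega_i-\Delta\omega_{i-1})\ge\frac12(\Delta\omega_N)^2$. Hence

$$\tfrac18\langle\Delta A,\Delta w\rangle\ge4\varepsilon q+\tfrac1{16}(\Delta\omega_N)^2.\tag{15}$$

Smoothness of the functions $\psi_j$ gives $\langle\nabla u(x),x'-x\rangle\ge u(x')-u(x)-q$, and likewise with the points exchanged. As $0\le f\le2\varepsilon$,

$$-\langle\Delta(f\nabla u),\Delta x\rangle\ge-\Delta f\,\Delta u-4\varepsilon q.\tag{16}$$

The function $f$ is a nondecreasing $(2\varepsilon/h)$-Lipschitz function of $g$, and $-\Delta u=\Delta g+2h\Delta\omega_N/b_N$. Therefore

$$-\Delta f\,\Delta u\ge\frac h{2\varepsilon}(\Delta f)^2+\frac{2h}{b_N}\Delta f\,\Delta\omega_N\ge-\frac{2\varepsilon h}{b_N^2}(\Delta\omega_N)^2=-\frac{(\Delta\omega_N)^2}{16}.$$

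Adding (15) and (16) proves monotonicity.

*Lipschitz constant.* We have $\|\nabla u\|\le\sqrt2$, $\varepsilon\kappa_1\le1/96$ and $\mu_1\le1/6$. The Lipschitz constant of $F$ is therefore at most

$$\frac{2+\mu_1}8+2\varepsilon\kappa_1+\sqrt2\,\frac{2\varepsilon}h\Big(\sqrt2+\frac{2h}{b_N}\Big)\le\frac{13}{48}+\frac1{48}+\frac{4\varepsilon}h+\sqrt{\frac\varepsilon h}<1.$$

*Choice of directions.* Count the output as one more query, and repeat it if necessary to obtain exactly $N$ queries. On receiving query $i$, choose a unit vector $v_i\in E_{j(i)}$ orthogonal to $v_1,\dots,v_{i-1}$ and to the first $i$ queries. This is possible because $\dim E_{j(i)}\ge2N$.

At query $i$, we then have $\omega_l=0$ for every $l\ge i$. The answer depends only on $v_1,\dots,v_i$, so all answers are consistent with the final mapping.

In particular, $\omega_N=0$ at the output. If $u(\hat x)\le h$, then $g(\hat x)\ge h$, and the first coordinate of $F(\hat x)$ equals $-2\varepsilon$. ∎

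We also need the standard unconstrained bound; compare [6] [14]. In (14), take a single block, $\mu_1=0$, any length $N\ge1$, and $b_i=R/\sqrt N$ for all $i$. The mapping $F(x)=(0,A(w)/2)$ is monotone and $1$-Lipschitz, and has a zero $(0,w^*)$ of norm $R$.

Against fewer than $N$ evaluations, the same choice of directions gives $\omega_N=0$ at the output. There $\sum_i(\omega_i-\omega_{i-1})=-R/\sqrt N$, so $\|F\|\ge R/(2N)$. Reaching residual $\varepsilon$ on this family thus requires at least

$$R/(2\varepsilon)-1\tag{17}$$

evaluations.

### 4.2. Optimality of the Evaluation Bound

**Theorem 2:** Let $L,R,\varepsilon>0$, and let

$$\varphi(t)=\rho+t^2K(t),$$

where $\rho\ge0$ and $K:[0,R]\to[0,\infty)$ is nondecreasing. There are a dimension $n$, a closed convex set $\Omega\subset\mathbb R^n$ and a point $x_0\in\Omega$ with the following property.

Consider the monotone $L$-Lipschitz mappings having a zero $x^*\in\Omega$ with $\|x_0-x^*\|\le R$ and $\varphi_{x^*}\ge\varphi$ on $[0,R]$. Any deterministic method that returns a feasible point of residual at most $\varepsilon$ for all these mappings needs, in the worst case, at least

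$$c\,\mathcal B_\varphi(L,R,\varepsilon)-2$$

evaluations. Moreover:

(a) if $K=0$, one can take $\Omega=\mathbb R^n_+$;

(b) if $\varphi(t)=t^2/(2r)$ with $r\ge R$, one can take $\Omega$ to be a ball of radius $r$.

**Proof:** Take $L=1$ and $x_0=0$. Extend $K$ by $K(t)=K(R)$ for $t>R$, and write

$$\mathcal I(T)=\int_0^T\frac{t\,dt}{\varepsilon+\varphi(t)}.$$

For $0<T\le R$, we will use parameters with

$$a=T/32,\qquad h=6\rho+16\varepsilon,\qquad\kappa_j\le512K(32a_j).\tag{18}$$

With $T_j=2^{-j}T=32a_j$, we have

$$\mathcal I(T)\le\frac32\sum_{j\ge1}\frac{T_j^2}{\varepsilon+\varphi(T_j)},\qquad h+\kappa_ja_j^2\le16\big(\varepsilon+\varphi(T_j)\big).$$

Whenever (12) holds, (13) therefore gives

$$N\ge c\,\mathcal I(T)/\varepsilon-3/2.\tag{19}$$

If $N=0$, the lower bound obtained from (19) is trivial. We may thus assume $N\ge1$ whenever we use Lemma 4.

*Choice of scale.* Let $T$ be the largest number $2^{-i}R$, $i\ge0$, with $TK(T)\le1/100$. If $T<R$, the integrand of $\mathcal I$ is at most $100$ on $[2T,R]$, and its integral over $[T,2T]$ is at most $3\mathcal I(T)$. In all cases,

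$$\mathcal I(R)\le4\mathcal I(T)+100R.$$

If $\mathcal I(T)\le256R$, the required bound follows from (17) with $\Omega=\mathbb R^n$.

Assume therefore that $\mathcal I(T)>256R$, so that $R+\mathcal I(R)\le5\mathcal I(T)$. Then $h\le a$, since otherwise $\rho+\varepsilon>T/512$ and $\mathcal I(T)<256T$. Choose $\kappa_j=512K(32a_j)$. As $aK(T)\le1/3200$, condition (12) holds.

By Lemma 4 and (19), it remains to find a fixed closed convex set $\Omega\subset\{u\le h\}$ that contains $0$ and every possible $x^*$, and has the required profile at each such $x^*$.

*The feasible set.* Define

$$\Pi=\{w:\|w_j\|\le a_j\text{ for all }j\},\qquad\chi(e)=512\int_0^e(e-s)K(16s)\,ds,$$

$$\Omega=\{x:\ u(x)+\chi(\operatorname{dist}(w,\Pi))\le6\rho,\ \ \|x\|\le2a\}.$$

This closed convex set does not depend on the vectors $v_i$. It lies in $\{u\le h\}$. It contains $0$ and $x^*$, because $u(0)\le0=u(x^*)$, $w^*\in\Pi$ and $\|x^*\|\le a$.

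Let $p=(\tau,w)\in\partial\Omega$ and $t=\|p-x^*\|\le3a$. Our choice of $T$ gives

$$\varphi(t)\le\rho+t/1000\le a.\tag{20}$$

We claim that $\langle\nu,p-x^*\rangle\ge\varphi(t)$ for every unit outer normal $\nu$ at $p$. Both constraints are strict at $(-a,0)$. Hence $\nu$ is a nonnegative combination of the unit normals of the active constraints, and the coefficients sum to at least one. It suffices to check these normals separately.

For the ball constraint, $\langle p/\|p\|,p-x^*\rangle\ge a$, and (20) applies.

For the other constraint, put $\Psi=\psi+\chi(\operatorname{dist}(\cdot,\Pi))$. This function is convex and continuously differentiable. Since $\chi'(2a)\le1024aK(T)\le1$, we have $\|\nabla\Psi\|\le2$ on $\{\|w\|\le2a\}$. Write

$$d=\|w-w^*\|,\qquad\mathcal D=\Psi(w^*)-\Psi(w)+\langle\nabla\Psi(w),w-w^*\rangle\ge0.$$

When this constraint is active, $\tau=6\rho+\Psi(w^*)-\Psi(w)$, and its unit normal $\nu$ is proportional to $(1,\nabla\Psi(w))$. Consequently

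$$t\le6\rho+3d,\qquad\langle\nu,p-x^*\rangle\ge2\rho+\mathcal D/3.$$

If $d\le6\rho$, then $t\le24\rho$, and (20) gives $\varphi(t)\le2\rho$, as needed. If $d>6\rho$, then $t\le4d$, and it suffices to prove

$$\mathcal D\ge48d^2K(4d).\tag{21}$$

Each convex summand of $\Psi$ contributes a nonnegative amount to $\mathcal D$. Call block $j$ *large* if $a_j\ge d/8$. In a large block, $\|w_j\|\le9a_j$ and $\kappa_j\ge512K(4d)$. If the part of $w-w^*$ in the large blocks has norm at least $d/2$, these blocks contribute at least $64d^2K(4d)$.

Otherwise, the part in the remaining blocks has norm at least $\sqrt3d/2$. On those blocks $\sum a_j^2\le d^2/48$, so

$$e:=\operatorname{dist}(w,\Pi)\ge\frac{\sqrt3}2d-\frac{2d}{\sqrt{48}}\ge\frac d2.$$

Since $w^*\in\Pi$, the last summand of $\Psi$ contributes at least

$$e\chi'(e)-\chi(e)=512\int_0^esK(16s)\,ds\ge512K(4d)\int_{d/4}^{d/2}s\,ds=48d^2K(4d).$$

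This proves (21) and the claim. Since $\varphi$ is nondecreasing, $\varphi_{x^*}\ge\varphi$, and the general assertion follows.

*Part (a).* Here $T=R$ and $u(x)=\tau$. Use the set on which $\tau\le\rho$ and every coordinate of $w$ is at least $-R-\rho$. It is congruent to $\mathbb R^n_+$ and lies in $\{u\le h\}$. It contains the ball of radius $\rho$ about each $(0,w^*)$ with $\|w^*\|\le R$. Both (17) and Lemma 4 therefore apply to this set, and the same two cases give the bound.

*Part (b).* If $\varepsilon>R/512$, then $\mathcal B_\varphi$ is bounded by an absolute constant, and the assertion is trivial for small $c$. Otherwise use (18) with $T=R$ and $\kappa_j=1/r$. Condition (12) holds. Put $\bar r^2=\sum_jr_j^2$ and

$$\Omega'=\{(\tau,w):(\tau+r)^2+\|w\|^2\le r^2+\bar r^2\}.$$

This ball contains $0$ and every possible $x^*$. On it,

$$u(x)\le\tau+\frac{\|w\|^2-\bar r^2}{2r}\le0.$$

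Lemma 4 thus forces residual at least $2\varepsilon$ for methods using fewer than $N$ evaluations.

The radius $r'$ of $\Omega'$ lies in $[r,2r)$. With $\sigma=r/r'$, replace $\Omega'$ by $\sigma\Omega'$ and $F$ by $\sigma F(\cdot/\sigma)$. The radius becomes $r$, the Lipschitz and distance bounds are preserved, and the residual still exceeds $\varepsilon$. The profile condition holds by Remark 2. Finally,

$$\mathcal I(R)=r\log\Big(1+\frac{R^2}{2r\varepsilon}\Big)\ge R\log\frac32,$$

so (19) gives the required bound. ∎

## 5. Conclusion

We have replaced the subsequential convergence statement of [1] by a convergence and complexity theorem for a new projection method with the same order of storage. For monotone mappings that are Lipschitz on $\mathbb R^n$, its cost is governed by the integral (2), although it never computes the depth profile.

For the profiles in Theorem 2, this cost is optimal among deterministic methods in high dimension. In particular, with $Q=LR/\varepsilon$, the optimal order is $Q$ on the whole space, $Q\log Q$ on a ball of radius $R$, and $Q^2$ on the orthant. The lower bounds do not cover randomized methods or fixed dimension. The constants have not been optimized, and we make no claim about numerical performance.
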